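# An Elementary Proof of Safety and Almost-Global Convergence for the Singh–Jain Range-Only Circumnavigation Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that circles a hazardous target has to keep its distance without losing sensor contact. Singh and Jain proposed a range-only controller for this task, for a unicycle that starts inside a prescribed annulus around a stationary target. In its earlier form, their main theorem asserts convergence to the desired circle from every such start. That assertion is false, and their revision replaces it by almost-global convergence. This paper gives a short, self-contained proof of the whole corrected theorem: every solution stays in the annulus and converges to one of two equilibria, the desired one is asymptotically stable, and the other is a hyperbolic saddle that attracts a set of measure zero. The proof needs no barrier lemma, invariance principle or stable manifold theorem. It assumes positive gains, a $\mathcal C^1$ design function with the sign of its argument, and a continuous positive speed with divergent integral.

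## I. Introduction

Circumnavigation lets a robot observe a target from all sides at a chosen distance. When the target is dangerous and the sensors have limited reach, the robot must also stay between two circles centered at the target. Without a positioning system, it may have to do so from the measured range alone.

Range-based designs fall into two groups: (i) those concerned with convergence to the orbit [3]–[5], and (ii) those that also enforce distance constraints [1], [2], [6], [7]. In the first group, Wang, Ma and Yan [5] use dynamic output feedback to avoid differentiating the range. In the second, [6] requires the range-rate, and [7] treats teams of robots that also control their acceleration. Singh and Jain [1] combine the feedback of [5] with the asymmetric barrier Lyapunov function of [8], and so enforce both distance constraints using the range and the turn-rate only.

The main result of [1], its Theorem 2, claims safety and convergence for *all* admissible initial conditions. **The convergence claim is false in that form.** Its proof assumes that motion on a circle of radius $r$ has curvature $+1/r$, and misses a clockwise orbit inside the desired circle. The authors' revision [2] identifies this orbit as a hyperbolic saddle and claims convergence for *almost all* initial conditions. The correction is theirs, and the corrected theorem is what we prove.

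The only analysis of the corrected theorem that we know of is [2]. We describe its method from its introduction and its proof for the range-rate controller, and have not examined its proof for the range-only case. It obtains safety from a barrier lemma of [8], convergence from LaSalle's principle and the properties of limit sets, and the measure-zero statement from the stable manifold theorem. The present proof compares with it as follows.

- *Summary of Contributions:* We collect the range-dependent part of the controller into one increasing function $f$. Safety follows because the integral of $f$ diverges at both boundaries. Three uses of a one-line calculus lemma give $f(r)\to\pm1$, which proves convergence and finds both equilibria at once. A scalar differential inequality then replaces the stable manifold theorem: of two robots that stay near the clockwise orbit and initially differ only in heading, the one pointing farther outward keeps gaining in squared range, so they cannot both converge to it. This last step is the main simplification.

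- *Main Features and Credits:* (a) No result of [1] or [2] is assumed, and the range-only case is proved directly. (b) The hypotheses are weaker than theirs (Remark 1). (c) Our Lyapunov function is that of [1], rewritten, and $1+f$ appears in [2, Lemma 3]. (d) The calculus lemma is Barbalat's, which, as [1] notes, is also used in [5] and [8]. (e) The idea of proving a set null by showing that it contains no two ordered points comes from Hirsch's work on cooperative systems [9], although no theorem of that theory is needed.

*Preliminaries:* A *design function* is a $\mathcal C^1$ map $\Omega:\mathbb R\to\mathbb R$ such that

**(P1)** $\Omega(0)=0$ and $\mu\Omega(\mu)>0$ for $\mu\ne0$.

In particular, $\Omega'(0)\ge0$. A *null set* is a set of Lebesgue measure zero. Locally Lipschitz maps between open subsets of $\mathbb R^n$ send null sets to null sets.

Besides Fubini's theorem, we use the following textbook facts about a locally Lipschitz vector field on an open set [10, Chs. 3–4]. Solutions are unique, and a solution confined to a compact subset exists for all positive time. The flow map $\Phi_\tau$, for $\tau$ of either sign, is locally Lipschitz on its open domain. An equilibrium is stable if it is a strict minimum of a $\mathcal C^1$ function that does not increase along solutions.

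**Lemma 1 (Barbalat).** *If a differentiable function $g:[0,\infty)\to\mathbb R$ has a finite limit at infinity and $\dot g$ is Lipschitz, then $\dot g\to0$.*

The proof is in the Appendix.

**Remark 1.** In [1] and [2], $\Omega$ is smooth and its integral has class-$\mathcal K_\infty$ bounds, a condition called (P2). The speed is $\mathcal C^1$ and lies between two positive constants. We need only a design function as above and Assumption 2 below. For example, $\Omega(\mu)=\mu e^{-\mu^2}$ is allowed here, although it violates (P2).

## II. System Model, Problem Description and Proof Methodology

### A. System Model and Problem Description

Place the stationary target at the origin. The robot obeys

$$\frac{dx}{dt}=v(t)\cos\theta,\qquad \frac{dy}{dt}=v(t)\sin\theta,\qquad \frac{d\theta}{dt}=\omega,\tag{1}$$

and measures $r=\sqrt{x^2+y^2}$. The safety radius $r_i$, desired radius $d$ and sensing radius $r_o$ satisfy $0<r_i<d<r_o$.

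**Assumption 1.** The initial range satisfies $r_i<r(0)<r_o$.

**Assumption 2.** The speed $v$ is continuous and positive, and $\int_0^\infty v(t)\,dt=\infty$.

Fix gains $k_1,k_2,\kappa>0$ and a design function $\Omega$. The controller of [1] has an internal state $z\in\mathbb R$. With $\gamma\triangleq r^2/2$ and $\beta\triangleq\gamma-\kappa z$, it is

$$\omega=vu,\qquad u=\frac1d+k_1\Omega(\beta)+k_2\frac{r-d}{r}\,\eta(r),\qquad \frac{dz}{dt}=v\beta.\tag{2}$$

Here $\eta(r)\triangleq1/[\delta^2-(r-d)^2]$, where $\delta=d-r_i$ for $r\le d$ and $\delta=r_o-d$ for $r>d$.

**Problem 1.** Under Assumptions 1 and 2, show that (1)–(2) keeps $r_i<r(t)<r_o$ for all $t\ge0$, and determine when $r(t)\to d$.

### B. Proof Methodology

Resolve the position along and across the heading:

$$p\triangleq x\cos\theta+y\sin\theta,\qquad h\triangleq x\sin\theta-y\cos\theta .$$

Then $r^2=p^2+h^2$, and the errors of [1] are $\bar e_x=p$ and $\bar e_y=d-h$. By Assumption 2, the distance traveled $\tau=\int_0^t v(s)\,ds$ increases from $0$ to $\infty$, so it can serve as time. Writing a dot for $d/d\tau$, we obtain from (1)–(2)

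$$\dot p=1-hu,\qquad \dot h=pu,\qquad \dot\beta=p-\kappa\beta,\tag{3}$$

and $\dot\gamma=r\dot r=p$. The state $\xi=(p,h,\beta)$ lies in the open set $\mathcal X\triangleq\{\xi\in\mathbb R^3: r_i<r<r_o\}$.

Now write the input as

$$u=\frac{f(r)}r+k_1\Omega(\beta),\qquad f(r)\triangleq\frac rd+k_2(r-d)\eta(r).\tag{4}$$

On $(-\delta,\delta)$, the function $s/(\delta^2-s^2)$ has positive derivative, vanishes at $0$, and has simple poles at the ends. Hence $f$ is a locally Lipschitz increasing bijection from $(r_i,r_o)$ onto $\mathbb R$, with $f(d)=1$. Away from $d$, it is smooth and $f'>0$. In particular, (3) is locally Lipschitz on $\mathcal X$. Define

$$r^\star\triangleq f^{-1}(-1)\in(r_i,d),\qquad \xi^{\rm d}\triangleq(0,d,0),\qquad \xi^\star\triangleq(0,-r^\star,0).$$

At both points $p=\beta=0$ and $hu=1$, so both are equilibria of (3). The first is counterclockwise motion at radius $d$, and the second is clockwise motion at radius $r^\star$.

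**Remark 2.** The constant solution $\xi^\star$ contradicts [1, Theorem 2] for every choice of gains. For the values $r_i=0.5$, $d=0.75$ and $k_2=0.5$ simulated in [1], we have $f(0.60)=-1.075$ and $f(0.61)\approx-0.818$, so $0.60<r^\star<0.61$.

## III. Lyapunov Function and Closed-Loop Analysis

### A. Construction of the Lyapunov Function

Let

$$V(\xi)\triangleq\int_d^r\big(f(s)-1\big)\,ds+(r-h)+k_1\int_0^\beta\Omega(s)\,ds.\tag{5}$$

This is $V_2/d$ in the notation of [1]. All three terms are nonnegative, and they vanish together only at $\xi^{\rm d}$. Because of the poles of $f$, the first term tends to $+\infty$ as $r\to r_i$ or $r\to r_o$. By (3) and (4),

$$\dot V=\frac{f(r)}r\,p-pu+k_1\Omega(\beta)(p-\kappa\beta)=-\kappa k_1\beta\,\Omega(\beta)\le0.\tag{6}$$

### B. Closed-Loop Analysis

#### 1) Range-only measurements

**Theorem 1.** *Let $k_1,k_2,\kappa>0$, and let $\Omega$ be $\mathcal C^1$ and satisfy (P1). The system (3)–(4) on $\mathcal X$ has the following properties.*

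*(a) Every solution exists and satisfies $r_i<r(\tau)<r_o$ for all $\tau\ge0$.*

*(b) Every solution converges to $\xi^{\rm d}$ or to $\xi^\star$. In particular, there are no other equilibria.*

*(c) The point $\xi^{\rm d}$ is asymptotically stable. The point $\xi^\star$ is a hyperbolic saddle, with one positive and two negative eigenvalues.*

*(d) The set $\mathcal W$ of initial states whose solutions converge to $\xi^\star$ is null and is closed in $\mathcal X$.*

*Proof.* **(a)** By (6), the first term of (5) never exceeds $V(\xi(0))$, so $r$ stays in a compact subinterval of $(r_i,r_o)$. Since $|p|<r_o$, the last equation of (3) gives $|\beta|\le\max\{|\beta(0)|,\,r_o/\kappa\}$. The solution therefore stays in a compact subset of $\mathcal X$ and exists for all $\tau\ge0$.

**(b)** On this compact set $\dot\xi$ is bounded, and $\dot V$, $\dot\beta$, $\dot p$ are Lipschitz functions of $\xi$. They are thus Lipschitz in $\tau$. Also, $V$ converges, being nonnegative and nonincreasing. Apply Lemma 1 to $V$, $\beta$ and $p$ in turn:

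$$\begin{aligned}
V\text{ converges}&\ \Longrightarrow\ \beta\,\Omega(\beta)\to0\ \Longrightarrow\ \beta\to0,\\
\beta\to0&\ \Longrightarrow\ p-\kappa\beta\to0\ \Longrightarrow\ p\to0,\\
p\to0&\ \Longrightarrow\ hu\to1.
\end{aligned}\tag{7}$$

The first line uses (P1) and the boundedness of $\beta$. Now $(h/r)^2=1-(p/r)^2\to1$, so by continuity $h/r$ tends to some $\sigma\in\{1,-1\}$. Since $hu\to1$, we get $ru\to\sigma$, and then $f(r)\to\sigma$ by (4). Hence $\xi\to(0,\sigma f^{-1}(\sigma),0)$, which is $\xi^{\rm d}$ or $\xi^\star$.

**(c)** The point $\xi^{\rm d}$ is the strict minimum of $V$, so it is stable. By (6) and (b), a solution converges to it exactly when it enters the open neighborhood $\{V<V(\xi^\star)\}$. Thus $\xi^{\rm d}$ is asymptotically stable and its basin is open. The complement $\mathcal W$ is therefore closed in $\mathcal X$.

Near $\xi^\star$ we have $h=-\sqrt{2\gamma-p^2}$, so $(\gamma,p,\beta)$ are smooth coordinates there. In them, (3) reads

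$$\dot\gamma=p,\qquad \dot p=N(\gamma,p,\beta)\triangleq1+u\sqrt{2\gamma-p^2},\qquad \dot\beta=p-\kappa\beta.\tag{8}$$

The function $N$ is $\mathcal C^1$ near $\xi^\star$ and even in $p$, and $N(\gamma,0,\beta)=1+f(r)+k_1r\,\Omega(\beta)$. Its partial derivatives at $\xi^\star$ are therefore

$$N_\gamma=a\triangleq\frac{f'(r^\star)}{r^\star}>0,\qquad N_p=0,\qquad N_\beta=b\triangleq k_1r^\star\Omega'(0)\ge0.\tag{9}$$

The linearization has characteristic polynomial $\chi(\lambda)=(\lambda^2-a)(\lambda+\kappa)-b\lambda$. As $\chi(-\kappa)\ge0>\chi(0)$, it has a negative root and a positive root. The three roots have product $a\kappa>0$, so the third is negative.

**(d)** By (9), there is a closed ball $B$ about $\xi^\star$, in the coordinates of (8), on which

$$N_\gamma>0,\qquad N_\gamma+N_\beta>0,\qquad N_p>-1.$$

Let $S$ be the closed set of points of $\mathcal W$ whose solutions lie in $B$ for all $\tau\ge0$. We claim that *no two points of $S$ differ only in the coordinate $p$.*

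Suppose two do. Let $(\tilde\gamma,\tilde p,\tilde\beta)$ be the difference of their solutions, ordered so that $\tilde p(0)>0$. By (8),

$$\tilde\gamma(\tau)=\int_0^\tau\tilde p(s)\,ds,\qquad \tilde\beta(\tau)=\int_0^\tau e^{-\kappa(\tau-s)}\,\tilde p(s)\,ds.$$

Up to a first zero of $\tilde p$, we therefore have $0\le\tilde\beta\le\tilde\gamma$. The mean value theorem, with the partial derivatives taken at a point of $B$, then gives

$$\dot{\tilde p}=N_p\,\tilde p+N_\gamma(\tilde\gamma-\tilde\beta)+(N_\gamma+N_\beta)\tilde\beta\ \ge\ -\tilde p.\tag{10}$$

So $\tilde p(\tau)\ge\tilde p(0)e^{-\tau}$, and $\tilde p$ has no first zero. Thus $\tilde\gamma$ increases strictly from $0$ for all time. This is impossible, because both solutions converge to $\xi^\star$. The claim follows.

Each line parallel to the $p$-axis thus meets $S$ at most once, so $S$ is null by Fubini's theorem. Every solution starting in $\mathcal W$ is in $S$ at some integer time $n\ge0$. Hence $\mathcal W$ is covered by the images of $S$ under the locally Lipschitz maps $\Phi_{-n}$, taken where they are defined. These are countably many null sets, so $\mathcal W$ is null. ∎

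In the original time and variables, the result reads as follows.

**Corollary 1.** *Consider (1)–(2) under Assumptions 1 and 2, with gains and $\Omega$ as in Theorem 1. For every $\theta(0)$ and $z(0)$, we have $r_i<r(t)<r_o$ for all $t\ge0$. Moreover,*

$$\bar e_x(t)\to0,\qquad \bar e_y(t)\to0,\qquad \beta(t)\to0,\qquad r(t)\to d$$

*if and only if $\xi(0)\notin\mathcal W$. This holds for almost every admissible $(x(0),y(0),\theta(0),z(0))$.*

*Proof.* The state at time $t$ is $\xi(\tau(t))$, and $\tau(t)\to\infty$, so Theorem 1 gives the first two assertions. For each fixed $\theta$, the map $(x,y,z)\mapsto(p,h,\beta)$ is a diffeomorphism. The last assertion then follows from Theorem 1(d) and Fubini's theorem. ∎

#### 2) Range and range-rate measurements

The companion controller of [1] has no internal state and uses $\Omega(p)$ in place of $\Omega(\beta)$, where $p=(r/v)\,dr/dt$. The same proof covers it.

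**Theorem 2.** *Let $k_1,k_2>0$, let $\Omega$ be $\mathcal C^1$ and satisfy (P1), and let $u=f(r)/r+k_1\Omega(p)$. Then (a)–(d) of Theorem 1 hold for the planar system $\dot p=1-hu$, $\dot h=pu$ on the annulus $r_i<r<r_o$. The equilibria are $(0,d)$ and $(0,-r^\star)$, and the saddle has one eigenvalue of each sign.*

*Proof.* Delete the last term of (5). Then $\dot V=-k_1p\,\Omega(p)\le0$, and (a) follows as before. Lemma 1 applied to $V$ gives $p\to0$, and the proof of (b) resumes at the last line of (7). The argument for asymptotic stability and for closedness of $\mathcal W$ is unchanged.

At the clockwise equilibrium, $N_\gamma=a$ and $N_p=b$. The characteristic polynomial $\lambda^2-b\lambda-a$ has real roots of opposite signs. For (d), choose $B$ so that $N_\gamma>0$ and $N_p>-1$, and replace (10) by $\dot{\tilde p}=N_p\tilde p+N_\gamma\tilde\gamma\ge-\tilde p$. ∎

## IV. Analysis of the Exceptional Initial Conditions

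The proof of the main theorem is complete. This section adds two facts about $\mathcal W$. In practice $z(0)$ is a fixed number, such as $0$ in the simulations of [1]. We show that almost-global convergence holds for every such choice, and that no choice gives convergence from all headings.

**Theorem 3.** *Under the hypotheses of Corollary 1, fix any $z(0)\in\mathbb R$.*

*(a) For every initial heading, $r(t)\to d$ from almost every initial position in the annulus.*

*(b) For every initial position in the annulus, there is an initial heading for which $r(t)\to r^\star$.*

*Proof.* **(a)** For a fixed heading, $(x,y)\mapsto(p,h)$ is an isometry, and the initial states form the surface $\Sigma=\{\xi\in\mathcal X:\beta=\gamma-\kappa z(0)\}$. This is a level set of $z=(\gamma-\beta)/\kappa$. Discard the points of $\Sigma$ where $r=d$ or $\beta=0$, which form at most two circles.

Near each remaining point, the vector field is $\mathcal C^1$, and it is transverse to $\Sigma$ because $\dot z=\beta\ne0$. So $(q,\tau)\mapsto\Phi_\tau(q)$, with $q\in\Sigma$, is a local diffeomorphism near $\tau=0$. If $\mathcal W\cap\Sigma$ had positive area, its solutions would sweep out positive volume inside $\mathcal W$, contrary to Theorem 1(d).

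**(b)** Write $(p,h)=r(\cos\psi,\sin\psi)$, with $\psi$ continuous in $\tau$. Varying the initial heading varies $\psi_0=\psi(0)$ over $\mathbb R$, and leaves $r(0)$ and $\beta(0)$ fixed. Suppose that all these solutions converge to $\xi^{\rm d}$. Then $\psi\to\pi/2+2\pi m(\psi_0)$ for some integer $m(\psi_0)$.

The set $\{V<r_i\}$ is an open, forward-invariant neighborhood of $\xi^{\rm d}$. On it $r-h\le V<r$, so $\sin\psi>0$. Hence $m$ is determined by the value of $\psi$ at any time when the solution lies in this set. By continuous dependence on initial conditions, $m$ is locally constant on $\mathbb R$, and so it is constant. This contradicts $m(\psi_0+2\pi)=m(\psi_0)+1$. By Theorem 1(b), one of the solutions converges to $\xi^\star$. ∎

**Remark 3.** Part (b) is an instance of the familiar obstruction to global stabilization of an angle [12], and [2] also reports a topological obstruction for this problem. It shows that no restriction on $r(0)$, $z(0)$ or the positive gains can restore the claim of [1] for all headings.

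## V. Conclusion and Future Remarks

For a stationary target and under the hypotheses of Corollary 1, the Singh–Jain controller is safe from every admissible start and converges to the desired circle from almost every one. The proof rests on the identity (6), the limits (7) and the inequality (10). The linearization's eigenvalues are needed only to classify the second equilibrium as a hyperbolic saddle. The argument gives no convergence rate, and we have not determined whether each initial position has only finitely many exceptional headings.

## Appendix

*Proof of Lemma 1.* We argue directly, in the manner of [11]. Let $L$ be a Lipschitz constant of $\dot g$. For every $s>0$, the mean value theorem gives

$$|\dot g(\tau)|\le\frac{|g(\tau+s)-g(\tau)|}{s}+Ls.$$

Let $\tau\to\infty$, and then let $s\to0$. ∎
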